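\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Aggr}{\mathit{Aggr}}
\newcommand{\Trm}{\mathit{Trmean}}
\newcommand{\GM}{\mathit{GameMean}}
\newcommand{\Ada}{\mathit{AdaGame}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{Pattern-adaptive Byzantine-tolerant SGD:\\ A Factorization Norm Replaces the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time aggregation rule for synchronous SGD in the generalized Byzantine model, where $q<n/2$ of the $n$ values in every dimension may be replaced. The rule is resilient to every such attack. Its error adapts to a factorization norm $\Gamma$ of the unknown pattern of corrupted entries, which replaces the factor $\sqrt d$ of earlier guarantees. The error grows quadratically in $\Gamma$ under bounded covariance and linearly under Gaussian noise. For a fixed fraction $q/n$ we prove that both rates are optimal, the first when the effective dimension is at most $n$ and the second in every dimension.
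\end{abstract}

\section{Introduction}

In distributed training, a parameter server combines stochastic gradients from many workers, and some of the numbers it receives may be wrong. Arrange the gradients as the rows of an $n\times d$ matrix. The classic Byzantine model \cite{blanchard} lets an attacker replace $q$ rows. The generalized model of Xie, Koyejo and Gupta \cite{xie} lets the attacker replace $q$ entries in each column, so that no row need remain intact.

Let the gradients have mean $g$ and total variance $d\sigma^2$. The main result of \cite{xie} is that two median-based rules are resilient in the generalized model once $\|g\|$ exceeds a constant times $\sqrt{n-q}\,\sqrt d\,\sigma$. Later work lowered this threshold in two ways. For $q/n$ bounded away from $1/2$, the coordinate-wise trimmed mean has error of order $\sqrt{q/n}\,\sqrt d\,\sigma$ \cite{yin,phocas,allouah}. Spectral rules remove the factor $\sqrt d$ from the cost of the attack, but they require most rows to be entirely correct \cite{suxu,data,zhu}. Against the worst generalized attack, no rule can remove this factor \cite{liu}.

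\begin{figure}[h]
\[
\begin{array}{ccc}
\left(\begin{smallmatrix}
0&0&0&0&0&0&0&0\\1&1&1&1&1&1&1&1\\0&0&0&0&0&0&0&0\\
0&0&0&0&0&0&0&0\\1&1&1&1&1&1&1&1\\0&0&0&0&0&0&0&0
\end{smallmatrix}\right)&
\left(\begin{smallmatrix}
1&1&1&0&0&0&0&0\\1&1&0&0&0&0&0&0\\0&0&1&1&1&0&0&0\\
0&0&0&1&1&1&1&0\\0&0&0&0&0&1&1&1\\0&0&0&0&0&0&0&1
\end{smallmatrix}\right)&
\left(\begin{smallmatrix}
1&0&0&1&0&0&1&0\\0&1&0&0&1&0&0&1\\0&0&1&0&0&1&0&1\\
1&0&0&0&1&0&0&0\\0&1&0&1&0&1&0&0\\0&0&1&0&0&0&1&0
\end{smallmatrix}\right)\\[6mm]
\text{(a) Classic}&\text{(b) One burst per worker}&\text{(c) Scattered}
\end{array}
\]
\caption{Three fault patterns with $n=6$, $d=8$, $q=2$. A one marks a corrupted entry. Patterns of type (b) touch every worker, but for fixed $q/n$ our error bound for them has the same order as for type (a).}
\label{fig}
\end{figure}

Many attacks lie between the classic case and the worst case (Figure~\ref{fig}). Every message may suffer a burst of corrupted coordinates, or different groups of parameters may be attacked through different workers. Spectral rules have no guarantee against these attacks, and coordinate-wise rules pay the full $\sqrt d$.

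We ask which property of the fault pattern controls the error, and whether one rule can exploit it without being told the pattern. Our contributions are as follows.
\begin{itemize}
\item We define the complexity $\Gamma$ of a fault pattern through a matrix factorization norm (Definition~\ref{def:gamma}). It is small for patterns of low rank and for patterns with few bursts (Lemma~\ref{lem:patterns}).
\item We construct a rule, $\Ada$, that is dimensional Byzantine resilient for all $q<n/2$ (Theorem~\ref{thm:main}). If the gradient covariance has spectral norm at most $\lambda$ and $q/n$ is bounded away from $1/2$, its resilience threshold is at most a constant times
\[
\min\Big\{\sqrt{q/n}\,\sqrt d\,\sigma,\quad(\Gamma+\Gamma^2)\sqrt\lambda+(1+\Gamma^2)\,\sigma\sqrt{d/n}\Big\}.
\]
Here $\sigma\sqrt{d/n}$ is the error of plain averaging when there is no attack. The rule takes $q,\sigma,\lambda$ as inputs and is not told $\Gamma$.
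\item We prove that the quadratic term is necessary (Theorem~\ref{thm:lower}). For Gaussian noise it disappears, and we determine the optimal rate for all $n$ and $d$ at fixed $q/n$ (Theorem~\ref{thm:gauss}).
\end{itemize}

\section{Model}

The server minimizes $F(x)=\E f(x,\omega)$ over $\R^d$. In each round it broadcasts $x$, and the workers compute i.i.d.\ copies $v_1,\dots,v_n$ of $G=\nabla f(x,\omega)$. The server receives $\tilde v_1,\dots,\tilde v_n$, the rows of a matrix $\tilde V$, and takes a step along $-\Aggr(\tilde V)$.

Let $g=\E G=\nabla F(x)$ and let $\Sigma$ be the covariance of $G$. For positive $\sigma,\lambda$ we assume
\begin{equation}\label{eq:noise}
\tr\Sigma\le d\sigma^2,\qquad\|\Sigma\|_{\rm op}\le\lambda .
\end{equation}
The choice $\lambda=d\sigma^2$ is always valid, so every distribution allowed in \cite{xie} is covered. Throughout, $1\le q<n/2$ and
\[
\eps=q/n,\qquad\delta=1-2\eps,\qquad\nu=\sigma\sqrt{d/n}.
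\]
The noise matrix $\Xi$ has rows $\xi_i=v_i-g$. We write $\|\cdot\|$ for the Euclidean norm and $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$.

The attacker knows the rule, the law of $G$ and all the $v_i$, and may randomize. Both the positions and the values of the corrupted entries may depend on this information.

\section{Byzantine Resilience}

We first recall the failure model and define the complexity of an attack.

\begin{definition}[Generalized Byzantine model \cite{xie}]
The fault pattern is the matrix $M\in\{0,1\}^{n\times d}$ with $M_{ij}=1$ exactly when $(\tilde v_i)_j\ne(v_i)_j$. An attack may produce any $\tilde V$ for which each column of $M$ has at most $q$ ones.
\end{definition}

\begin{definition}[Pattern complexity]\label{def:gamma}
For $W\in\R^{n\times d}$, let $\gamma_F(W)$ be the least $t\ge0$ for which there are Euclidean vectors $U_i,V_j$ with
\[
W_{ij}=\ip{U_i}{V_j},\qquad\frac1n\sum_i\|U_i\|^2\le t^2,\qquad\max_j\|V_j\|\le1 .
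\]
A cover of $M$ is a real matrix $W$ with $M_{ij}\le W_{ij}\le1$ whose column averages are at most $\eps+\delta/4$. The complexity $\Gamma(M)$ is the minimum of $\gamma_F(W)$ over all covers.
\end{definition}

The norm $\gamma_F$ is a known variant of the factorization norm $\gamma_2$ \cite{linial,edmonds}. Its constraints are linear in the Gram matrix of the vectors. Its sublevel sets are therefore convex and compact, and both minima are attained.

A \emph{burst} is a maximal run of consecutive ones in a row of $M$. The next lemma bounds $\Gamma$ in two basic cases. Proofs not given in the text are in the appendix.

\begin{lemma}\label{lem:patterns}
(a) If $M\le W$ for a $0/1$ matrix $W$ of rank at most $K$ with at most $q$ ones per column, then $\Gamma(M)\le\sqrt{\eps K}$. In particular, $\Gamma(M)\le\sqrt\eps$ for classic attacks and $\Gamma(M)\le\sqrt q$ for all attacks.

(b) If $M$ has at most $sn$ bursts in total, of any lengths and positions, then $\Gamma(M)\le\sqrt{17s/\delta}$.
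\end{lemma}

We grade the resilience property of \cite{blanchard,xie} by complexity.

\begin{definition}[$(\alpha,q,t)$-Byzantine resilience]\label{def:res}
Let $0\le\alpha<\pi/2$. A rule is $(\alpha,q,t)$-Byzantine resilient if, under every attack with $\Gamma(M)\le t$ almost surely,
(i) $\ip{\E[\Aggr]}{g}\ge(1-\sin\alpha)\|g\|^2>0$, and
(ii) $\E\|\Aggr\|^r\le C\,\E\|G\|^r$ for $r=2,3,4$, with $C$ depending only on $n$ and $q$.
\end{definition}

By Lemma~\ref{lem:patterns}, the case $t=\sqrt q$ gives the dimensional $(\alpha,q)$-Byzantine resilience of \cite{xie}, and the case $t=\sqrt\eps$ gives classic resilience.

Our baseline is the trimmed mean $\Trm$, which deletes the $q$ largest and $q$ smallest values of each column and averages the rest. Bounds of the following type are known \cite{phocas,allouah}. We include a proof that allows data-dependent positions.

\begin{lemma}\label{lem:trim}
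Under every attack, $\|\Trm-g\|_{L^2}\le\rho_0:=3\sqrt{q/(n-2q)}\,\sqrt d\,\sigma$.
\end{lemma}

The next theorem limits what any rule can achieve against attacks of a given complexity.

\begin{theorem}\label{thm:lower}
Let $\sigma^2\le\lambda\le d\sigma^2$ and $\sqrt\eps\le t\le\sqrt q$. Put $\zeta=2ne^{-q/6}$ and
\[
\Lambda=\max\Big\{\min\big(t\sqrt\lambda,\ \sqrt{\eps d}\,\sigma\big),\ \min\big(t^2\sqrt\lambda,\ \eps\sqrt d\,\sigma\big)\Big\}.
\]
There are two laws satisfying \eqref{eq:noise}, with means $g$ and $-g$ where $\|g\|\ge\Lambda/8$, and an attack on each with $\Gamma(M)\le t$, such that for every rule:
\begin{enumerate}
\item[(a)] the mean squared error is at least $(1-\zeta)\|g\|^2$ in one of the two cases;
\item[(b)] if condition (i) holds in both cases, then $\E\|\Aggr\|^2\ge\frac{(1-\sin\alpha)^2\eps^2}{17\zeta}\,\E\|G\|^2$ in one of them.
\end{enumerate}
\end{theorem}

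When $q\gg\log n$, part (b) shows that resilience on these instances forces the constant in condition (ii) to be exponential in $q$.

Error bounds for the rule give convergence of SGD by a standard argument.

\begin{lemma}\label{lem:sgd}
Let $F$ be $L$-smooth and bounded below, let the step size be $1/L$, and suppose that $\E\|\Aggr-\nabla F(x^k)\|^2\le\Delta_k^2$ in round $k$. Then
\[
\frac1K\sum_{k<K}\E\|\nabla F(x^k)\|^2\le\frac{2L(F(x^0)-\inf F)}K+\frac1K\sum_{k<K}\Delta_k^2 .
\]
\end{lemma}
\begin{proof}
Smoothness gives $2L\,(F(x^{k+1})-F(x^k))\le\|\Aggr-\nabla F(x^k)\|^2-\|\nabla F(x^k)\|^2$. Take expectations and sum.
\end{proof}

\section{Game-based Aggregation}

We first build a rule for a known bound $t$ on the complexity, and then remove the need to know $t$.

\subsection{The Trimming Game}

The server tests a candidate $\mu$ through a zero-sum game. The maximizer picks a direction and discounts entries so that the data appear to lie beyond $\mu$ in that direction. The minimizer discounts entries with the opposite aim. Either player can erase all corrupted entries. Both are restricted to discounts of low complexity, which limits how much they can exploit the noise.

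We double the coordinates so that directions can be taken nonnegative. For $x\in\R^d$ let $\hat x=(x,-x)$, and for $u\in\R^{2d}$ let $\check u_j=u_j-u_{d+j}$. Then $\ip u{\hat x}=\ip{\check u}x$ and $\|\check u\|\le\sqrt2\|u\|$. If $u\ge0$, then $\|\check u\|\le\|u\|$.

\begin{definition}[Trimming game]\label{def:game}
Fix $t\ge0$, and let $\kappa=\delta/4$ and $T=\sqrt{2+16t^2/\delta}$. A trimming of $b\in[0,\infty)^{2d}$ is an $n\times2d$ matrix $S_{ij}=\ip{U_i}{V_j}$ such that, for all $i,j$,
\[
0\le S_{ij}\le b_j,\qquad\frac1n\sum_iS_{ij}\le\frac{1-\kappa}2\,b_j,\qquad\frac1n\sum_i\|U_i\|^2\le2t^2,\qquad\|U_i\|\le T .
\]
The maximizer chooses $u\ge0$ with $\|u\|\le1$ and a trimming $S$ of $u$ with $\sum_j\|V_j\|^2\le1$. The minimizer chooses $a\in[\kappa,1]^{2d}$ and a trimming $S'_{ij}=\ip{U'_i}{V'_j}$ of $a$ with $\max_j\|V'_j\|\le1$. The payoff on a matrix $X$ with rows $x_i\in\R^d$ is
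\[
\Pi(X)=\frac1{\kappa n}\sum_{i=1}^n\sum_{j=1}^{2d}(u_j-S_{ij})(a_j-S'_{ij})(\hat x_i)_j .
\]
Let $\Phi(\mu)=\max_{(u,S)}\min_{(a,S')}\Pi(\tilde V-\one\mu^\top)$. Let $w(\mu)=\check u$, where $(u,S)$ is the optimal strategy of least Euclidean norm.
\end{definition}

The value $\Phi(\mu)$ estimates the distance from $\mu$ to $g$, and $w(\mu)$ points towards $g$ when this distance is large.

\begin{definition}[$\GM_t$]
Let $\mu^0$ be the coordinate-wise median of $\tilde V$, and let $\mu^{k+1}=\mu^k+\Phi(\mu^k)\,w(\mu^k)$. With $J=\lceil7\kappa^{-2}\ln(2n/\kappa)\rceil$, output the first of $\mu^0,\dots,\mu^J$ at which $\Phi$ is smallest.
\end{definition}

This rule uses only $q$ and $t$. We bound its error by
\begin{equation}\label{eq:psi}
\psi(t)=C_0\,\delta^{-3}\big[(t+t^2)\sqrt\lambda+(1+t^2)\,\nu\big],\qquad C_0=2^{15}.
\end{equation}

\begin{theorem}\label{thm:game}
Assume \eqref{eq:noise}. Under every attack with $\Gamma(M)\le t$ almost surely, $\|\GM_t-g\|_{L^2}\le\psi(t)$. If $\psi(t)<\|g\|$, then $\GM_t$ is $(\alpha,q,t)$-Byzantine resilient with $\sin\alpha=\psi(t)/\|g\|$.
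\end{theorem}

\subsection{Beyond Known Complexity}

We start from the trimmed mean, which is always safe, and move towards estimates that assume simpler and simpler attacks. The permitted moves shrink geometrically, so estimates based on a false assumption do limited harm.

\begin{definition}[$\Ada$]\label{def:ada}
Let $\rho_k=2^{-k}\rho_0$, and let $m$ be the number of integers $k\ge1$ with $\rho_k\ge\psi(0)$. Put $z_0=\Trm(\tilde V)$. For $k=1,\dots,m$, define $t_k$ by $\psi(t_k)=\rho_k$, and let $z_k$ be the projection of $\GM_{t_k}(\tilde V)$ onto the ball with center $z_{k-1}$ and radius $6\rho_k$. Output $z_m$.
\end{definition}

The following is our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:noise} and $1\le q<n/2$. Under every attack in the generalized Byzantine model,
\[
\E\|\Ada-g\|^2\le17^2\;\E\min\Big\{\frac{9q}{n-2q}\,d\sigma^2,\ \psi(\Gamma(M))^2\Big\}.
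\]
If moreover $\E\|G-g\|^2=d\sigma^2$, then $\Ada$ is $(\alpha_t,q,t)$-Byzantine resilient with
\[
\sin\alpha_t=\frac{17\min\{\rho_0,\psi(t)\}}{\|g\|},
\]
simultaneously for all $t$ for which this ratio is below one. In particular, it is dimensional Byzantine resilient whenever $17\rho_0<\|g\|$.
\end{theorem}

\subsection{Gaussian Noise}

The quadratic term in Theorem~\ref{thm:lower} comes from noise whose coordinates are products of independent variables. Under Gaussian noise the same game has a linear rate.

\begin{theorem}\label{thm:gauss}
(a) Let $G$ be Gaussian with $\Sigma\preceq\sigma^2I$. For an absolute constant $C_1$, Theorems~\ref{thm:game} and~\ref{thm:main} hold with $\psi$ replaced, also in Definition~\ref{def:ada}, by
\[
\psi_1(t)=C_1\delta^{-2}\sigma\big[t+(1+t)\sqrt{d/n}\,\big].
\]
(b) Let $t\ge\sqrt\eps$. For every rule there are a law $N(g,\sigma^2I)$ and an attack with $\Gamma(M)\le t$ under which
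\[
\E\|\Aggr-g\|^2\ge\frac{\eps^2\sigma^2}{16}\min\big\{d,\ t^2\max(1,d/n)\big\}.
\]
\end{theorem}

\subsection{Time Complexity}

Each strategy set in Definition~\ref{def:game} is convex and compact. It is described by a positive semidefinite Gram matrix of order $n+2d$, by $O(nd)$ linear constraints, and by at most one ball constraint. The payoff is bilinear in $(u,S)$ and $(a,S')$. The ellipsoid method therefore solves the game to additive accuracy $\tau$ in time polynomial in the input size and $\log(1/\tau)$.

The theorems are stated for exact solutions. With accuracy $\tau$, Lemma~\ref{lem:value} below holds with $N_t+2\tau$ in place of $N_t$, which adds $O(\tau/\delta)$ to the error of either rule. Since $m\le\log_2n$, $\Ada$ solves $O(\delta^{-2}\log^2n)$ games per round. The workers' computation and communication are unchanged.

\section{Attack Scenarios}

We illustrate the bounds for $q=n/4$ and $\lambda=\sigma^2$. Table~\ref{tab} compares the guarantees. The comparison is theoretical; we report no experiments.

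\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Rule&Classic attack&$O(1)$ bursts per worker&Complexity $t\ge1$\\
\midrule
MarMed, MeaMed \cite{xie}&$\sqrt{nd}$&$\sqrt{nd}$&$\sqrt{nd}$\\
Trimmed mean&$\sqrt d$&$\sqrt d$&$\sqrt d$\\
Spectral rules&$1+\sqrt{d/n}$&no guarantee&no guarantee\\
$\Ada$&$1+\sqrt{d/n}$&$1+\sqrt{d/n}$&$\min\{t^2(1+\sqrt{d/n}),\sqrt d\}$\\
\bottomrule
\end{tabular}
\caption{Error bounds in units of $\sigma$, up to constant factors.}
\label{tab}
\end{table}

\subsection{Burst Attack}

Suppose each message has a bounded number of bursts, placed after the gradients are seen. Every worker may be affected, and a quarter of all entries may be wrong. By Lemma~\ref{lem:patterns}(b), the error of $\Ada$ is $O(\sigma+\sigma\sqrt{d/n})$. This improves on the trimmed mean by a factor of order $\sqrt{\min(n,d)}$. In Lemma~\ref{lem:sgd}, the residual term falls from order $d\sigma^2$ to order $(1+d/n)\sigma^2$.

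\subsection{Attack on Parameter Groups}

Suppose the attacker divides the coordinates into $K$ arbitrary groups, unknown to the server, and corrupts $q$ workers in each group. Then $\Gamma\le\sqrt K/2$. For $d\le n$, our error is $O(\sigma\min\{K,\sqrt d\})$. The attacks that prove Theorem~\ref{thm:lower} have this form, so the rate is optimal for large $n$.

\subsection{Discussion}

Fix $\eps\in(0,1/2)$, let $n$ be large, and let $\sqrt\eps\le t\le\sqrt q$. Our results determine the minimax root mean squared error against attacks of complexity at most $t$, up to factors depending only on $\eps$:
\begin{align*}
&\min\{t^2\sqrt\lambda,\ \sqrt d\,\sigma\}&&\text{under \eqref{eq:noise}, when }1\le d\sigma^2/\lambda\le\min(n,d),\\
&\sigma\min\{t(1+\sqrt{d/n}),\ \sqrt d\}&&\text{for }N(g,\sigma^2I),\text{ for all }d.
\end{align*}
For small $\eps$ with $q\ge6\ln(4n)$, Theorems~\ref{thm:lower} and~\ref{thm:main} match up to absolute constants and the sampling error $\nu$ if $t\le1$, or if $t^4/\eps^2\le d\sigma^2/\lambda\le n$. We do not claim optimality in the remaining regimes, or for every subfamily of patterns. We have not optimized $C_0$ or the powers of $\delta$.

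Unlike the rules of \cite{xie}, $\Ada$ needs bounds on the noise. Some such information is necessary. A rule whose error is bounded by a multiple of the true $\sqrt{\tr\Sigma}$, for all laws and attacks, must be exact when $\Sigma=0$. In the first construction for Theorem~\ref{thm:lower}, an unattacked sample coincides, with probability at least $1-\zeta$, with an attacked sample from a point mass. For $d\sigma^2/\lambda\le n$ and $\zeta\le1/2$, such a rule therefore has error of order at least $\sqrt{\eps d}\,\sigma$ even when $M=0$.

\section{Related Works}

The failure model is due to Xie, Koyejo and Gupta \cite{xie}, who extended the resilience notion of Blanchard et al.\ \cite{blanchard}. Trimmed means were analyzed in \cite{yin,phocas,allouah}. Mean estimators with dimension-free corruption error \cite{dkk,scv,lm} were applied to Byzantine learning in \cite{suxu,data,zhu}. The closest statistical work is that of Liu et al.\ \cite{liu}. They prove a $\sqrt d$ lower bound for coordinate-level corruption and avoid it when the clean data lie in a subspace. Hu and Reingold \cite{hu} obtain dimension-free error with corrupted rows and missing entries whose positions are visible and fixed before sampling.

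Our result differs from these works in three respects.
\begin{itemize}
\item \textbf{No intact worker is needed.} The bound improves on $\sqrt d$ even when every row is corrupted at unknown, adaptively chosen positions.
\item \textbf{No structure is imposed on the gradients.} The error bound uses only \eqref{eq:noise}. The gain comes from the fault pattern.
\item \textbf{One rule covers all patterns.} For $q/n$ bounded away from $1/2$, it has the spectral rate $\sqrt{\eps\lambda}+\nu$ under classic attacks and the rate of the trimmed mean in the worst case.
\end{itemize}

Several ingredients come from elsewhere. Descent guided by a semidefinite program appears in \cite{cfb,cdg}, and the analysis of such programs by randomized rounding appears in \cite{dl}. Bounding entrywise products by tensoring factorizations is standard for $\gamma_2$ \cite{lss}. The adaptation step is a variant of Lepski's method \cite{lepski}; see \cite{jor} for adaptation to an unknown corruption level. To our knowledge, the use of a factorization norm to measure fault patterns, the trimming game, and the resulting rates are new.

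\section{Conclusion}

In the generalized Byzantine model, the dimension in the cost of an attack can be replaced by a factorization norm of its fault pattern. One polynomial-time rule achieves this for all patterns. It remains open whether nearly linear time is possible, and what the optimal rate is under \eqref{eq:noise} alone when the effective dimension $d\sigma^2/\lambda$ exceeds $n$.

\section{Appendix}

We use the following published inequalities. The $\epsilon_i$ denote independent uniform signs.
\begin{itemize}
\item \emph{Khintchine} \cite{szarek}: $\|c\|\le\sqrt2\,\E|\sum_i\epsilon_ic_i|$ for every real vector $c$.
\item \emph{Symmetrization and contraction} \cite[Lemma 6.3 and Theorem 4.12]{lt}: if $H:\R\to\R$ is $c$-Lipschitz and $H(0)=0$, then
\begin{equation}\label{eq:contract}
\Big\|\sup_{\|y\|\le1}\Big|\frac1n\sum_iH(\ip y{\xi_i})-\E H(\ip y{\xi_1})\Big|\Big\|_{L^2}\le4c\,\Big\|\frac1n\sum_i\epsilon_i\xi_i\Big\|_{L^2}\le4c\nu .
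\end{equation}
\item \emph{Efron--Stein} \cite[Theorem 3.1]{blm}: for a square-integrable function $f$ of independent variables, $\Var f\le\sum_i\E(f-f_i)^2$, where $f_i$ is any function of all variables except the $i$th.
\item \emph{Sudakov--Fernique} \cite[Chapter 7]{vershynin}: if centered Gaussian processes satisfy $\E(X_s-X_{s'})^2\le\E(Y_s-Y_{s'})^2$ for all $s,s'$, then $\E\sup X\le\E\sup Y$. Also, a standard Gaussian $n\times k$ matrix has expected spectral norm at most $\sqrt n+\sqrt k$.
\end{itemize}

\subsection{Pattern Complexity}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
Suppose $W$ has rank at most $K$ and its columns $W_j$ satisfy $\|W_j\|^2\le cn$, where $c>0$. Let the columns of $Q$ be an orthonormal basis of its column space. Take $U_i$ to be the $i$th row of $\sqrt{cn}\,Q$ and $V_j=Q^\top W_j/\sqrt{cn}$. This gives
\begin{equation}\label{eq:rank}
\gamma_F(W)\le\sqrt{cK}.
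\end{equation}
Part (a) follows with $c=\eps$. Its special cases are $K=1$ and $K=n$.

For (b), assume $s>0$. Fix a probability vector $p$ on $[d]$ and put $\theta=\delta/(8s)$. Mark coordinate $j$ if the interval $(\sum_{k<j}p_k,\sum_{k\le j}p_k]$ contains a multiple of $\theta$. At most $1/\theta$ coordinates are marked. Partition $[d]$ into the marked singletons and the maximal unmarked intervals. There are at most $2/\theta+1$ cells, and each unmarked cell has $p$-mass at most $\theta$.

Extend every burst to the union of the cells that it meets. This adds mass at most $2\theta$ per burst. The resulting $0/1$ matrix $W\ge M$ satisfies
\begin{equation}\label{eq:load}
\sum_jp_j\,\frac1n\sum_iW_{ij}\le\eps+2\theta s=\eps+\delta/4 .
\end{equation}
It has rank at most $16s/\delta+1$ and at most $\min(1,s)\,n$ nonzero rows. By \eqref{eq:rank}, $\gamma_F(W)^2\le17s/\delta$.

Thus, for every $p$, the compact convex set $\{W:M\le W\le1,\ \gamma_F(W)^2\le17s/\delta\}$ contains a matrix satisfying \eqref{eq:load}. The left side of \eqref{eq:load} is bilinear in $(p,W)$. By the minimax theorem, one matrix in this set satisfies \eqref{eq:load} for all $p$, and it is a cover.
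\end{proof}

\subsection{Trimmed Mean}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Fix a column, and let $x_{(k)}$ and $y_{(k)}$ be its ordered values before and after the attack. Since at most $q$ values change, $x_{(k-q)}\le y_{(k)}\le x_{(k+q)}$ for $q<k\le n-q$. The trimmed mean therefore lies between the averages of the $n-2q$ smallest and the $n-2q$ largest original values. Hence
\[
\|\Trm-g\|\le R_\infty(\Xi):=\bigg(\sum_{j=1}^d\max_{|I|=n-2q}\Big(\frac1{n-2q}\sum_{i\in I}\Xi_{ij}\Big)^2\bigg)^{1/2}.
\]
Let $\bar\xi=\frac1n\sum_i\xi_i$. By Cauchy--Schwarz, the average over $I$ differs from $\bar\xi_j$ by at most $\big(\frac{2q}{n-2q}\cdot\frac1n\sum_i\Xi_{ij}^2\big)^{1/2}$. Since $q\ge1$,
\begin{equation}\label{eq:Rinf}
\|R_\infty\|_{L^2}\le\Big(\frac1{\sqrt n}+\sqrt{\frac{2q}{n-2q}}\Big)\sqrt d\,\sigma\le\rho_0 .
\end{equation}
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
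Let $p=\eps/2$ and $d_e=d\sigma^2/\lambda\in[1,d]$. All variables $A_a,B_b$ below are independent Bernoulli$(p)$, and unused coordinates are zero. We give two constructions of a pair $(X,Y)$ of random vectors, and write $h=\E X$.

\textbf{First construction.} Let $K=\lfloor\min(t^2/\eps,d_e)\rfloor\ge1$, and set $X_a=Y_a=A_a\sqrt{\lambda/(p(1-p))}$ for $a\in[K]$. The covariance of these coordinates is $\lambda I_K$, so \eqref{eq:noise} holds. Moreover,
\[
\|h\|=\sqrt{K\lambda p/(1-p)}\ge\tfrac12\min\big(t\sqrt\lambda,\sqrt{\eps d}\,\sigma\big).
\]

\textbf{Second construction.} Let $K=\lfloor\min(t^2/\eps,\sqrt{d_e})\rfloor\ge1$ and $c=\sqrt\lambda/(p(1-p))$. Index $K^2$ coordinates by $(a,b)\in[K]^2$, and set
\[
X_{ab}=c\big[(A_a-p)(B_b-p)-p^2\big],\qquad Y_{ab}=cA_a(B_b-p)=X_{ab}+cpB_b .
\]
The products $(A_a-p)(B_b-p)$ are centered and pairwise uncorrelated. The covariance of the $X_{ab}$ is therefore $\lambda I_{K^2}$, and \eqref{eq:noise} holds. Moreover,
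\[
\|h\|=K\sqrt\lambda\,p/(1-p)\ge\tfrac14\min\big(t^2\sqrt\lambda,\eps\sqrt d\,\sigma\big).
\]
Note that $Y_{ab}\ne0$ only if $A_a=1$, and $Y_{ab}\ne X_{ab}$ only if $B_b=1$.

\textbf{The attacks.} Use the construction with the larger $\|h\|$, and draw an independent copy for each worker. Let $\mathcal E$ be the event that each of the at most $2K\le2n$ Bernoulli variables equals one for at most $q$ workers. Since $q=2np$, the Chernoff bound gives $\Pr(\mathcal E^c)\le\zeta$.

In the first case the gradients are the copies of $X-h/2$. In the second case they all equal $-h/2$. The means are $\pm g$ with $g=h/2$, and $\|g\|\ge\Lambda/8$. On $\mathcal E$, both attacks deliver the copies of $Y-h/2$. Outside $\mathcal E$, they change nothing. The attacker can do this by sampling the Bernoulli variables from their conditional law given the gradients.

In each case the fault pattern lies below a $0/1$ matrix with at most $K$ distinct nonzero columns, each with at most $q$ ones. Lemma~\ref{lem:patterns}(a) gives $\Gamma(M)\le\sqrt{\eps K}\le t$.

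\textbf{Conclusion.} Let $O_+$ and $O_-$ be the outputs in the two cases, computed with the same internal randomness. They agree on $\mathcal E$, and there $\|O_+-g\|^2+\|O_-+g\|^2\ge2\|g\|^2$. This proves (a).

If condition (i) holds in both cases, then
\[
2(1-\sin\alpha)\|g\|\le\|\E(O_+-O_-)\|\le\sqrt\zeta\,\big(\|O_+\|_{L^2}+\|O_-\|_{L^2}\big).
\]
In both constructions $\tr\Sigma\le\|h\|^2/p^2$, so $\E\|G\|^2\le17\|g\|^2/\eps^2$ in both cases. This proves (b).
\end{proof}

\subsection{The Trimming Game}

Define two seminorms of the noise matrix,
\[
N_t(\Xi)=\max_{(u,S),\,(a,S')}|\Pi(\Xi)|,\qquad R_t(\Xi)=\frac5\kappa N_t(\Xi)+\frac1n\|\Xi\|_F .
\]
Neither depends on the attack. The next two lemmas are deterministic.

\begin{lemma}\label{lem:value}
If $\Gamma(M)\le t$, then for every $\mu$, with $h=g-\mu$,
\[
\kappa\|h\|-N_t\le\Phi(\mu)\le\ip{w(\mu)}h+N_t .
\]
\end{lemma}
\begin{proof}
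We first build a cover that both players can use. Take a cover $W_{ij}=\ip{U_i}{V_j}$ with $\frac1n\sum_i\|U_i\|^2\le t^2$ and $\|V_j\|\le1$. Call row $i$ heavy if $\|U_i\|^2>\max(1,8t^2/\delta)$. At most $\delta n/8$ rows are heavy. Replace them by rows of ones. The column averages are now at most $\eps+3\delta/8=(1-\kappa)/2$.

The new matrix factors with column vectors $(V_j,1)/\sqrt2$, and with row vectors $\sqrt2(0,1)$ for heavy rows and $\sqrt2(U_i,0)$ for the others. The column vectors have norm at most one. Each row vector has norm at most $\min(T,\sqrt2\|U_i\|)$. Place two copies of the new matrix side by side, and from now on call this $n\times2d$ matrix $W$.

For all admissible $u$ and $a$, the pairs $(u,W\diag u)$ and $(a,W\diag a)$ are strategies of the respective players. For any pair of strategies, put
\[
c_j=\frac1n\sum_i(u_j-S_{ij})(a_j-S'_{ij}).
\]
Expanding the product and using $S_{ij}S'_{ij}\ge0$ gives the first of the bounds
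\begin{equation}\label{eq:overlap}
\kappa u_ja_j\le c_j\le u_ja_j ,
\end{equation}
and the second holds term by term. If either player uses $W$, every corrupted entry has weight zero, so
\begin{equation}\label{eq:clean}
\Pi(\tilde V-\one\mu^\top)=\Pi(\Xi)+\kappa^{-1}\sum_jc_j\hat h_j .
\end{equation}

For the lower bound, let the maximizer play $u=(\hat h)_+/\|h\|$ and $S=W\diag u$, with $u=0$ if $h=0$. By \eqref{eq:overlap}, $c_j=0$ unless $\hat h_j>0$, and $c_j\ge\kappa^2u_j$. Since $\ip u{\hat h}=\|h\|$, the payoff \eqref{eq:clean} is at least $\kappa\|h\|-N_t$ against every reply.

For the upper bound, let $(u,S)$ be the optimal strategy and put $c_j^0=\frac1n\sum_i(u_j-S_{ij})(1-W_{ij})$. By \eqref{eq:overlap}, $c_j^0\in[\kappa u_j,u_j]$. Let the minimizer play $a_j=\kappa u_j/c_j^0\in[\kappa,1]$, with $a_j=1$ if $u_j=0$, and $S'=W\diag a$. Then $c_j=\kappa u_j$, and \eqref{eq:clean} is at most $N_t+\ip{\check u}h$.
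\end{proof}

\begin{lemma}\label{lem:descent}
If $\Gamma(M)\le t$, then $\|\GM_t-g\|\le R_t(\Xi)$.
\end{lemma}
\begin{proof}
Write $h_k=g-\mu^k$, $\Phi_k=\Phi(\mu^k)$ and $w_k=w(\mu^k)$, so that $\|w_k\|\le1$. If $\min_{k\le J}\Phi_k\le4N_t$, Lemma~\ref{lem:value} bounds the error of the output by $5N_t/\kappa$.

Otherwise, for all $k\le J$, the same lemma gives
\[
\tfrac45\kappa\|h_k\|\le\Phi_k\le\tfrac43\ip{w_k}{h_k}\le\tfrac43\|h_k\| .
\]
Consequently,
\[
\|h_{k+1}\|^2\le\|h_k\|^2-2\Phi_k\ip{w_k}{h_k}+\Phi_k^2\le\|h_k\|^2-\tfrac12\Phi_k^2\le\big(1-\tfrac8{25}\kappa^2\big)\|h_k\|^2 .
\]
By the choice of $J$, $\|h_J\|\le\kappa\|h_0\|/(2n)$. The output has value at most $\Phi_J$, so its error is at most $5\Phi_J/(4\kappa)\le5\|h_J\|/(3\kappa)\le\|h_0\|/n$. Since $q<n/2$, the median of each column lies between two uncorrupted values. Hence $\|h_0\|\le\|\Xi\|_F$.
\end{proof}

It remains to bound the seminorm.

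\begin{lemma}\label{lem:noise}
Under \eqref{eq:noise}, $\|R_t(\Xi)\|_{L^2}\le\psi(t)$.
\end{lemma}
\begin{proof}
Let $\circ$ denote the entrywise product, and let $\hat\Xi$ have rows $\hat\xi_i$. Expanding the payoff gives
\[
\kappa\Pi(\Xi)=\Big\langle u\circ a,\frac1n\sum_i\hat\xi_i\Big\rangle-\frac1n\ip{S\diag a}{\hat\Xi}-\frac1n\ip{S'\diag u}{\hat\Xi}+\frac1n\ip{S\circ S'}{\hat\Xi}.
\]
The first term is at most $\|\bar\xi\|$ in absolute value. The three matrices in the other terms have the factorizations
\[
\ip{U_i}{a_jV_j},\qquad\ip{U'_i}{u_jV'_j},\qquad\ip{U_i\otimes U'_i}{V_j\otimes V'_j}.
\]
Each has the form $\ip{x_i}{y_j}$, where $\sum_j\|y_j\|^2\le1$ and the numbers $b_i=\|x_i\|$ satisfy
\begin{equation}\label{eq:b}
0\le b_i\le T^2,\qquad\frac1n\sum_ib_i^2\le2t^2T^2 .
\end{equation}
Let $P$ be the Gram matrix of the $y_j$, so that $\tr P\le1$. The corresponding term is at most $\frac1n\sum_ib_i(\hat\xi_i^\top P\hat\xi_i)^{1/2}$ in absolute value.

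Write $P=\sum_kp_ke_ke_k^\top$ with orthonormal $e_k$, and let $z=\sum_k\epsilon_k\sqrt{p_k}\,e_k$. Then $\|\check z\|\le\sqrt2$, and Khintchine's inequality gives $(\hat\xi_i^\top P\hat\xi_i)^{1/2}\le\sqrt2\,\E_\epsilon|\ip{\check z}{\xi_i}|$. Each of the three terms is therefore at most $2Q$ in absolute value, where
\[
Q=\sup_{\|y\|\le1}\ \sup_{b\text{ satisfying }\eqref{eq:b}}\ \frac1n\sum_ib_i|\ip y{\xi_i}| .
\]
Thus $\kappa N_t\le\|\bar\xi\|+6Q$.

For $\theta>0$, let $H(x)=\max_{0\le b\le T^2}(b|x|-\theta b^2/2)$. This function is $T^2$-Lipschitz, vanishes at zero, and is at most $x^2/(2\theta)$. By \eqref{eq:b},
\[
Q\le\theta t^2T^2+\sup_{\|y\|\le1}\frac1n\sum_iH(\ip y{\xi_i}).
\]
Since $\E H(\ip y{\xi_1})\le\lambda/(2\theta)$, inequality \eqref{eq:contract} yields $\|Q\|_{L^2}\le\theta t^2T^2+\lambda/(2\theta)+4T^2\nu$. The infimum over $\theta$ is $\sqrt2\,tT\sqrt\lambda+4T^2\nu$. Using $5/\kappa^2=80/\delta^2$ and $T\le\sqrt2+4t/\sqrt\delta$, we obtain
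\[
\|R_t\|_{L^2}\le\nu+\frac{80}{\delta^2}\Big[\Big(49+\frac{384t^2}\delta\Big)\nu+\Big(12t+\frac{34t^2}{\sqrt\delta}\Big)\sqrt\lambda\Big]\le\psi(t).\qedhere
\]
\end{proof}

A single worker has little influence on these seminorms, whatever the value of $t$.

\begin{lemma}\label{lem:row}
Let $\ell=81/\delta^2$ and $t\in[0,\infty]$. Setting row $i$ of $\Xi$ to zero changes $R_t$ by at most $\ell\|\xi_i\|/n$. Consequently, $R_t\le\frac\ell n\sum_i\|\xi_i\|$ and $\Var R_t\le\ell^2\nu^2$.
\end{lemma}
\begin{proof}
Since $R_t$ is a seminorm, it suffices to evaluate it on a matrix whose only nonzero row is $\xi_i$. For $t=\infty$ the value is $\|\xi_i\|/(\delta n)$. For finite $t$, the weights $(u_j-S_{ij})(a_j-S'_{ij})$ lie in $[0,u_j]$. Hence $N_t\le\|\xi_i\|/(\kappa n)$ and $R_t\le(5/\kappa^2+1)\|\xi_i\|/n$. The consequences follow from the triangle inequality and from Efron--Stein.
\end{proof}

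\begin{proof}[Proof of Theorem~\ref{thm:game}]
The error bound follows from Lemmas~\ref{lem:descent} and~\ref{lem:noise}.

\textbf{Condition (i).} By Cauchy--Schwarz and Jensen, $\ip{\E[\GM_t]}g\ge\|g\|^2-\psi(t)\|g\|=(1-\sin\alpha)\|g\|^2$.

\textbf{Condition (ii).} Lemmas~\ref{lem:descent} and~\ref{lem:row} give $\|\GM_t\|\le\|g\|+\frac\ell n\sum_i\|\xi_i\|$. By Minkowski's inequality, $\E\|\GM_t\|^r\le(1+2\ell)^r\,\E\|G\|^r$.
\end{proof}

\subsection{Unknown Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Delta=\min\{\rho_0,\psi(\Gamma(M))\}$, a random variable. If $m=0$, then $\rho_0<2\psi(0)$, so $\rho_0\le2\Delta$ and Lemma~\ref{lem:trim} gives the error bound.

Assume $m\ge1$, so that $\psi(0)\le\Delta$. Put $t_0=\infty$, $\mu_0=\Trm$, and $\mu_k=\GM_{t_k}$ for $k\ge1$. Define
\[
D=\max_{0\le k\le m}(R_{t_k}-2\rho_k)_+ .
\]

\textbf{The size of $D$.} By \eqref{eq:Rinf} and Lemma~\ref{lem:noise}, $\E R_{t_k}\le\rho_k$. Apply $(x-\rho)_+\le x^2/(4\rho)$ with $x=R_{t_k}-\E R_{t_k}$. Together with Lemma~\ref{lem:row} and $\rho_m\ge\psi(0)\ge3\ell\nu$, this gives
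\[
\E D\le\sum_{k=0}^m\frac{\ell^2\nu^2}{4\rho_k}\le\frac{\ell^2\nu^2}{2\rho_m}\le\frac{\ell\nu}2 .
\]
Setting row $i$ to zero also changes $D$ by at most $\ell\|\xi_i\|/n$, so $\Var D\le\ell^2\nu^2$. Hence $2\|D\|_{L^2}\le3\ell\nu\le\psi(0)$.

\textbf{A bound for each outcome.} Let $k^*$ be the largest $k\le m$ with $t_k\ge\Gamma(M)$. The $t_k$ decrease, so $\|\mu_k-g\|\le R_{t_k}\le2\rho_k+D$ for all $k\le k^*$. We claim that
\[
\|z_k-g\|\le2\rho_k+2D\qquad(k\le k^*).
\]
This holds for $k=0$. For the induction step put $b=2\rho_k+D$, so that $\|\mu_k-g\|\le b$ and $\|z_{k-1}-g\|\le2b$. If $z_k=\mu_k$, the claim holds. Otherwise $z_k=(1-\theta)z_{k-1}+\theta\mu_k$, where
\[
1>\theta=\frac{6\rho_k}{\|\mu_k-z_{k-1}\|}\ge\frac{2\rho_k}b .
\]
Then $\|z_k-g\|\le2b-\theta b\le2\rho_k+2D$, as claimed.

The moves after step $k^*$ have total length at most $6\rho_{k^*}$, so $\|z_m-g\|\le8\rho_{k^*}+2D$. If $k^*<m$, then $\rho_{k^*}/2=\psi(t_{k^*+1})\le\psi(\Gamma(M))$. If $k^*=m$, then $\rho_{k^*}/2<\psi(0)$. Since also $\rho_{k^*}\le\rho_0$, both cases give $\rho_{k^*}\le2\Delta$. Therefore
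\[
\|z_m-g\|_{L^2}\le16\|\Delta\|_{L^2}+\psi(0)\le17\|\Delta\|_{L^2}.
\]

\textbf{Condition (i).} If $\Gamma(M)\le t$, the bias is at most $17\min\{\rho_0,\psi(t)\}$. Conclude as in Theorem~\ref{thm:game}.

\textbf{Condition (ii).} Under every attack, $\|z_m\|\le\|g\|+R_\infty+6\rho_0$. Lemma~\ref{lem:row} bounds the moments of $R_\infty$. If $d\sigma^2=\E\|G-g\|^2$, then $\rho_0\le3\sqrt{q/(n-2q)}\,(\E\|G\|^r)^{1/r}$ for $r\ge2$. Minkowski's inequality completes the proof.
\end{proof}

\subsection{Gaussian Noise}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textbf{Part (a).} The proofs of Theorems~\ref{thm:game} and~\ref{thm:main} use only that $\psi$ increases continuously to infinity, that $\psi(0)\ge3\ell\nu$, and that $\|R_t\|_{L^2}\le\psi(t)$. The first two properties hold for $\psi_1$ if $C_1\ge243$. We prove the third.

For a pair of strategies write $Z=\one u^\top-S$ and $B=\one a^\top-S'$, and consider the Gaussian process $X=\ip{Z\circ B}{\hat\Xi}=\kappa n\,\Pi(\Xi)$. Mark a second pair of strategies with a star. Since $0\le B_{ij}\le1$ and $0\le Z^*_{ij}\le u^*_j$,
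\begin{align*}
|Z_{ij}B_{ij}-Z^*_{ij}B^*_{ij}|&\le|Z_{ij}-Z^*_{ij}|+u^*_j|B_{ij}-B^*_{ij}|\\
&\le|Z_{ij}-Z^*_{ij}|+|u_jB_{ij}-u^*_jB^*_{ij}|+|u_j-u^*_j| .
\end{align*}
The rows of $\hat\Xi$ are independent with covariance at most $2\sigma^2I$. The increments of $X$ are therefore dominated in $L^2$ by those of
\[
Y=\sqrt6\,\sigma\big(\ip Z{G_1}+\ip{B\diag u}{G_2}+\ip{\one u^\top}{G_3}\big),
\]
where $G_1,G_2,G_3$ are independent standard Gaussian $n\times2d$ matrices.

After expanding $Z$ and $B$, three terms involve a matrix $\one y^\top$ with $\|y\|\le1$. Each has expected supremum at most $\sqrt{2dn}$. The other two involve $S$ and $S'\diag u$, whose factorizations bound their nuclear norms by $\sqrt{2n}\,t$. By Sudakov--Fernique,
\[
\E\sup X\le\sqrt6\,\sigma\big[3\sqrt{2dn}+2\sqrt{2n}\,t(\sqrt n+\sqrt{2d})\big].
\]
The process is symmetric and vanishes at $u=0$, so $\E N_t\le2\,\E\sup X/(\kappa n)$. Finally, $\|R_t\|_{L^2}\le\E R_t+\ell\nu$ by Lemma~\ref{lem:row}. This is at most $\psi_1(t)$ for a large enough absolute constant $C_1$.

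\textbf{Part (b).} Fix positive integers $K\le n$ and $d'\le d$. Partition the workers into $K$ groups of size at most $2n/K$, and put $\tau=\eps\sigma\sqrt{K/(8n)}$. Draw the first $d'$ coordinates of $g$ independently and uniformly from $\{-\tau,\tau\}$, and set the others to zero.

For one column and one group, the laws under $\tau$ and $-\tau$ have total variation distance at most $\tau\sqrt{2n/K}/\sigma=\eps/2$. When $g_j=\tau$, the attacker draws a column with the law for $-\tau$, using independent maximal couplings on the groups. It substitutes this column if the groups on which the two columns differ contain at most $q$ workers in total. It changes nothing else. By Markov's inequality, the substitution takes place with probability at least $1/2$.

The received column thus has laws $P_+$ and $P_-$ at total variation distance at most $1/2$. The pairs consisting of $g_j$ and the $j$th received column are independent over $j$. Since $(x-\tau)^2+(x+\tau)^2\ge2\tau^2$ for all $x$, each of the $d'$ coordinates has Bayes risk at least $\tau^2\int\min(dP_+,dP_-)\ge\tau^2/2$. The total Bayes risk is at least $\eps^2\sigma^2d'K/(16n)$.

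The fault pattern lies below a $0/1$ matrix of rank at most $\min(K,d')$ with at most $q$ ones per column. Let $k=\lfloor t^2/\eps\rfloor$, so that $k\ge t^2/(2\eps)\ge t^2$. Choose $(K,d')=(n,\min(k,d))$ if $d\le n$, and $(K,d')=(\min(k,n),d)$ otherwise. Then $\Gamma(M)\le\sqrt{\eps k}\le t$ and $d'K/n=\min\{d,k\max(1,d/n)\}$. Some $g$ in the support of the prior has risk at least the Bayes risk, which proves (b).
\end{proof}

\end{document}
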